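\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{titlesec}
\numberwithin{equation}{section}
\titleformat{\section}[block]{\large\scshape\filcenter}{\thesection.}{0.5ex}{}
\titleformat{\subsection}[runin]{\bfseries}{\thesubsection.}{0.5ex}{}[.]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\bx}{\mathbf{x}}
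\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\vx}{\vec{x}}
\newcommand{\vp}{\vec{p}\,{}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ve}{\varepsilon}

\title{The degree of ill-posedness of linear inverse problems\\ with neural network coders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how stable a linear inverse problem becomes when its solution is encoded by a shallow tanh or sigmoid network. Let the network have $N$ neurons with inner weights bounded by $W$, and let the forward operator smooth by $a$ derivatives. On $\R^n$, with a fixed decaying window, the Lipschitz constant of the inverse is of order $(NW)^a$, up to a factor $(\log N)^a$. The estimate is global: outer weights and biases are arbitrary, and neurons may vanish or collide. On the unit cube, with bounded biases, the constant is polynomial in $N$ and $W$. The main tool is a maximum principle for network functions in the complex plane. It yields a Bernstein inequality that needs no separation of the neurons and is sharp up to one logarithm. We apply the results to regularization by the choice of the width and to Gauss-Newton's method.
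\end{abstract}

\section{Introduction}
Consider an ill-posed \emph{linear operator equation}
\begin{equation}\label{eq:ip}
F\bx=\by
\end{equation}
between an image space $\bX$ and a data space $\bY$. Scherzer, Hofmann and Nashed \cite{SHN} look for its solution in the range of a shallow neural network coder $\Psi$, and apply Gauss-Newton's method to the \emph{coded equation}
\begin{equation}\label{eq:coded}
F\Psi(\vp)=\by .
\end{equation}
One of their declared goals is to connect coding with the \emph{degree of ill-posedness}. The quantity that makes this connection is the \emph{stability constant}
\begin{equation}\label{eq:kappa}
\kappa_N=\sup\left\{\frac{\norm{\bx_1-\bx_2}_\bX}{\norm{F\bx_1-F\bx_2}_\bY}:\ \bx_1,\bx_2\in\M_N,\ \bx_1\neq\bx_2\right\},
\end{equation}
where $\M_N$ is the set of images coded with $N$ neurons. It is the factor by which noise is amplified in \eqref{eq:coded}, whichever algorithm is used. For linear trial spaces, such constants are estimated by inverse inequalities, and regularization by projection rests on them \cite{Nat77}.

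For networks the obstacle is cancellation. The difference of two networks can be arbitrarily small compared with its coefficients, so it cannot be estimated neuron by neuron. The closest earlier work is the following.
\begin{itemize}
\item The \emph{linear independence} conjectured in \cite{SHN} holds for irreducible networks \cite{Fuk96}, and these form an embedded manifold \cite{BGMP}. Stable sampling and local reconstruction of tanh networks are studied in \cite{GT}, and Lipschitz stability of inverse problems on manifolds in \cite{AAS}. The set $\M_N$ also contains reducible networks, and network parameters do not in general depend stably on the image \cite{PRV}.
\item \emph{Inverse inequalities} for networks have been proved in terms of the separation of the neurons; see \cite{Mha04} for Gaussian networks. Without separation they are classical for rational functions \cite{BE96} and exponential sums \cite{New76}. A tanh network has infinitely many poles, and clearing its denominators produces up to $2^N$ exponentials.
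\item Networks with all parameters bounded are analyzed as a \emph{regularization method} in \cite{ZWZ}.
\end{itemize}
We are not aware of an earlier bound for \eqref{eq:kappa} that is explicit in the width.

In this paper we show that, for an operator on $\R^n$ that smooths by $a$ derivatives,
\begin{equation}\label{eq:intro}
c\,(NW)^a\le\kappa_N\le C\,(NW\log N)^a ,
\end{equation}
where $W$ bounds the inner weights (Theorem~\ref{th:main}). Thus the coded problem has degree of ill-posedness $a$ in every dimension. For the Radon transform, $a=(n-1)/2$. Behind \eqref{eq:intro} is the Bernstein inequality
\begin{equation}\label{eq:bern}
\norm{f'}_{L^q(\R)}\le C\log(2N)\Big(\sum_{j=1}^N|w_j|\Big)\norm{f}_{L^q(\R)},
\qquad f(x)=\alpha_0+\sum_{j=1}^N\alpha_j\tanh(w_jx+\theta_j),
\end{equation}
which holds with an absolute constant for all real parameters and all $1\le q\le\infty$.

Section~\ref{sec:coders} fixes the coders and the operators. Section~\ref{sec:max} contains the central argument, a maximum principle for network functions. In Section~\ref{sec:inverse} we derive inverse inequalities from it. Section~\ref{sec:degree} gives the bounds for $\kappa_N$ and their applications.

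\section{Coders and smoothing operators}\label{sec:coders}
We distinguish two cases, according to the domain of the images. The second is the setting of \cite{SHN}. In the first a window is needed, because neurons are not square integrable on $\R^n$.

\begin{definition}[Shallow network coders]\label{de:coder}
A \emph{network of width} $N$ is a function
\begin{equation}\label{eq:net}
f(\vx)=\alpha_0+\sum_{j=1}^N\alpha_j\tanh(\bw_j^T\vx+\theta_j),\qquad \alpha_j,\theta_j\in\R,\quad \bw_j,\vx\in\R^n .
\end{equation}
We collect its parameters in $\vp$ and fix $W\ge1$.
\begin{enumerate}
\item In the \emph{whole space case}, $\bX=L^2(\R^n)$ and $\omega(\vx)=(1+|\vx|^2)^{-s/2}$ with a fixed $s>n$. We call $\vp$ admissible if $|\bw_j|\le W$ for all $j$.
\item In the \emph{cube case}, $\bX=L^2([0,1]^n)$, functions are extended by zero, and $\omega$ is the indicator function of the cube. We call $\vp$ admissible if $|\bw_j|\le W$ and $|\theta_j|\le W$ for all $j$.
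\end{enumerate}
The coder is $\Psi(\vp)=\omega f$, and $\M_N$ is the image of the admissible parameters.
\end{definition}

The sigmoid is $(1+\tanh(t/2))/2$, so it is covered as well. The outer weights $\alpha_j$ are never restricted.

\begin{definition}[Smoothing operator]
A linear operator $F:\bX\cap L^1(\R^n)\to\bY$ is \emph{smoothing of order} $a>0$ if there are $c,C>0$ with
\begin{equation*}
c\norm{\bx}_{H^{-a}(\R^n)}\le\norm{F\bx}_\bY\le C\norm{\bx}_{H^{-a}(\R^n)}\quad\text{for all }\bx .
\end{equation*}
\end{definition}

\begin{example}
A convolution whose symbol has modulus comparable to $(1+|\xi|)^{-a}$ is smoothing of order $a$. For $n\ge2$, the Radon transform $R$ with data in $L^2(S^{n-1}\times\R)$ is smoothing of order $(n-1)/2$ in the cube case \cite[Theorem II.5.1]{Nat86}. On the whole space, the Fourier slice theorem gives
\begin{equation}\label{eq:radon}
\norm{R\bx}^2=c_n\int_{\R^n}|\xi|^{1-n}|\hat\bx(\xi)|^2\,d\xi ,
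\end{equation}
where $\hat\bx$ is the unitary Fourier transform.
\end{example}

\begin{remark}[Meaning of $\kappa_N$]
Suppose that the solution lies in $\M_N$ and the noise level is $\delta$. Every element of $\M_N$ with residual at most $\delta$ has error at most $2\kappa_N\delta$. Conversely, $\M_N$ is a cone, so a nearly extremal pair in \eqref{eq:kappa} can be scaled to have data at distance $2\delta$. Hence no method has worst case error below $\kappa_N\delta$.
\end{remark}

Below, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $N$, $W$ or $\vp$.

\section{A maximum principle for network functions}\label{sec:max}
A rational function can be estimated in the upper half-plane by removing its poles with a Blaschke product. The poles of tanh violate the Blaschke condition, although only logarithmically. We therefore remove polynomially many poles of each neuron and prove that the remaining ones are harmless.

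Reading a network from its arithmetic progressions of poles is an idea of Fefferman \cite{Fef94}; see also \cite{VB}. Isolating terms of a sum by interpolation, along a contour chosen by the pigeonhole principle, is in the spirit of Tur\'an's method \cite{Tur84}.

\subsection{Poles and damping functions}
Throughout this section
\begin{equation}\label{eq:f}
f(z)=\alpha_0+\sum_{j=1}^N\alpha_j\tanh\frac{\pi(z-b_j)}{2h_j},\qquad \alpha_j,b_j\in\R,\quad h_j\ge1 .
\end{equation}
The $j$-th term has simple poles at $z_{j,k}=b_j+\ii kh_j$, $k$ odd, all with residue $\beta_j=2h_j\alpha_j/\pi$.

\begin{notation}
\leavevmode
\begin{enumerate}
\item $U$ is either the upper half-plane or $\mathbb{C}\setminus[-\frac12,\frac12]$. In the latter case $\partial U$ consists of both sides of the slit.
\item $K$ is the $2N$-th odd prime, so that $4N<K\le CN\log(2N)$ by Chebyshev's estimate. Moreover, $L\ge K$ is an integer.
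\item A pole $z_{j,k}\in U$ is \emph{low} if $|k|\le L$ and \emph{high} otherwise. Poles are counted by their indices, also when they coincide. The list $Z$ of low poles has at most $2NL$ entries.
\item $E=\{z:\ \im z\ge1,\ \dist(z,Z)\ge L^{-9}\im z\}$.
\end{enumerate}
\end{notation}

Let $\Phi$ be holomorphic in $U$, continuous up to $\partial U$, and $O(|z|^{-2})$ at infinity. The $j$-th neuron is uniformly bounded on the circles $|z-b_j|=2h_j,4h_j,\dots$ Applying the residue theorem to each term of \eqref{eq:f} gives
\begin{equation}\label{eq:res}
\sum_{z_{j,k}\in U}\beta_j\Phi(z_{j,k})=\frac1{2\pi\ii}\int_{\partial U}f\Phi\,dz ,
\end{equation}
where the series converges absolutely.

\begin{definition}[Damping function]\label{de:damp}
Let $m$ be holomorphic in $U$, continuous up to $\partial U$, and $O(|z|^{-2})$ at infinity, and let its zeros in $U$ be exactly the points of $Z$. We call $m$ a \emph{damping function} if, for every high pole $z_{j,k}$,
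\begin{equation}\label{eq:damp}
|m(z)|\le|k|^{-22N^2}|m(z')|\quad\text{whenever}\quad |z-z_{j,k}|\le\tfrac12|k|h_j,\quad z'\in E,\quad|z'-b_j|\le3Kh_j .
\end{equation}
\end{definition}

\subsection{Clusters of neurons}
Let $\ve=K^{-5}$. Join the indices $i$ and $j$ if $|z_{i,1}-z_{j,1}|\le\ve\min\{h_i,h_j\}$. The connected components of this graph are called \emph{clusters}. In each cluster $A$ choose an index with the smallest $h_j$, and denote its data by $h_A$, $b_A$ and $z_{A,k}$.

Along an edge the heights change by a factor of at most $1+\ve$. For $j\in A$ it follows that $h_A\le h_j\le2h_A$ and
\begin{equation}\label{eq:uv}
z_{j,k}=z_{A,k}+h_A(u_j+\ii kv_j),\qquad u_j,v_j\in\R,\quad|u_j+\ii v_j|\le2N\ve\le\tfrac12K^{-4}.
\end{equation}
We measure the size of a cluster by its moments,
\begin{equation*}
\mu_A=\max\Big\{\Big|\sum_{j\in A}\beta_ju_j^pv_j^q\Big|:\ p,q\ge0,\ p+q<N\Big\}.
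\end{equation*}
This takes the cancellation inside the cluster into account. The first lemma shows that $\mu_A$ controls the poles of $A$ on every level.

\begin{lemma}\label{le:upper}
Let $A$ be a cluster, let $l$ be odd, and put $t=(z-z_{A,l})/(|l|h_A)$. Let $G$ be a finite union of open discs. Suppose that, in the coordinate $t$, the set $G$ lies in the unit disc, and that $\partial G$ has length at most $2\pi$ and distance at least $d\in(0,1]$ from the poles $z_{j,l}$, $j\in A$. Then every $\varphi$ that is holomorphic near $\overline G$ satisfies
\begin{equation}\label{eq:upper}
\Big|\sum_{j\in A,\ z_{j,l}\in G}\beta_j\varphi(z_{j,l})\Big|\le(4/d)^N\mu_A\max_{\partial G}|\varphi| .
\end{equation}
In particular, for the disc $D_{A,l}=\{|z-z_{A,l}|\le|l|h_A/4\}$,
\begin{equation}\label{eq:upper2}
\Big|\sum_{j\in A}\beta_j\varphi(z_{j,l})\Big|\le32^N\mu_A\max_{D_{A,l}}|\varphi| .
\end{equation}
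\end{lemma}
\begin{proof}
The poles have coordinates $t_j=u_j/|l|+\ii\operatorname{sgn}(l)v_j$. Hence $|\sum_{j\in A}\beta_jt_j^p|\le2^p\mu_A$ for $p<N$. Write $\prod_{j\in A}(t-t_j)=\sum_iq_it^i=q(t)$, so that $\sum_i|q_i|\le2^N$. Since $q(t_j)=0$, we have for $|t|\le1$
\begin{equation*}
\Big|q(t)\sum_{j\in A}\frac{\beta_j}{t-t_j}\Big|=\Big|\sum_iq_i\sum_{p<i}t^{i-1-p}\sum_{j\in A}\beta_jt_j^p\Big|\le4^N\mu_A .
\end{equation*}
On $\partial G$ we have $|q|\ge d^N$, and Cauchy's formula gives \eqref{eq:upper}. For \eqref{eq:upper2} take $d=1/8$.
\end{proof}

Conversely, $\mu_A$ can be seen on a level at which no higher neuron interferes.

\begin{lemma}\label{le:lower}
For every cluster $A$ there are an odd prime $k\le K$ and an integer $0\le p<N$ such that
\begin{enumerate}
\item $|z_{i,k}-z_{j,l}|>\ve h_A$ for all $i\in A$, all $j\notin A$ with $h_j\ge h_A$, and all odd $l$;
\item $\mu_A\le K^{2N}\big|\sum_{j\in A}\beta_jP(z_{j,k})\big|$, where $P(z)=((z-z_{A,k})/h_A)^p$.
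\end{enumerate}
\end{lemma}
\begin{proof}
Fix $j\notin A$ with $h_j\ge h_A$. Suppose that $|z_{i,k}-z_{j,l}|\le\ve h_A$ for an odd prime $k\le K$, some $i\in A$ and some odd $l$. The indices $i$ and $j$ are not joined, so $|z_{i,k}-z_{j,k}|\ge|z_{i,1}-z_{j,1}|>\ve h_A$. Therefore $l\ne k$. Taking imaginary parts and using \eqref{eq:uv}, we get
\begin{equation*}
|k-l\,h_j/h_A|\le\ve+\tfrac12K^{-3}\le K^{-3}.
\end{equation*}
Thus $0<l<k$, and $h_j/h_A$ lies within $K^{-3}$ of $k/l$. This fraction is in lowest terms because $k$ is prime. Distinct fractions with denominators below $K$ differ by more than $K^{-2}>2K^{-3}$. Hence each $j$ violates (i) for at most one prime, and (i) holds for at least $N$ of the $2N$ odd primes up to $K$.

For $p<N$, the function
\begin{equation*}
k\mapsto\sum_{j\in A}\beta_j(u_j+\ii kv_j)^p=\sum_{q=0}^p\binom pq(\ii k)^q\sum_{j\in A}\beta_ju_j^{p-q}v_j^q
\end{equation*}
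is a polynomial of degree less than $N$. We interpolate it at $N$ primes that satisfy (i). The nodes are distinct integers in $[1,K]$, so the Lagrange polynomials have coefficients of modulus at most $(K+1)^{N-1}$. Every moment of order $p$ is therefore bounded by $N(K+1)^{N-1}\le K^{2N}$ times the largest modulus at a node. Choosing $p$ as the order of a largest moment gives (ii).
\end{proof}

\subsection{The maximum principle}
We can now show that $fm$ obeys a Cauchy estimate, although it still has infinitely many poles.

\begin{theorem}[Maximum principle]\label{th:max}
Let $m$ be a damping function for \eqref{eq:f}, and put $I=\frac1{2\pi}\int_{\partial U}|fm|\,|dz|$. Then
\begin{equation*}
|f(z)m(z)|\le\Big(1+\frac1{\dist(z,\partial U)}\Big)I\qquad\text{for all }z\in U\text{ with }|\im z|<1 .
\end{equation*}
\end{theorem}
\begin{proof}
Number the clusters $A_1,A_2,\dots$ so that $h_A$ is non-decreasing. Fix $A=A_\nu$, and take $k$ and $P$ from Lemma~\ref{le:lower}.
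\begin{itemize}
\item \emph{A contour.} Consider the distances of the points of $Z$ from the set $\{z_{i,k}:i\in A\}$, divided by $h_A$. These are at most $2NL$ numbers, and one of them is $0$. So some $\varrho\in(0,\ve)$ differs from all of them by at least $\ve/(4NL)\ge L^{-7}$. Let $G$ be the union of the open discs with centers $z_{i,k}$, $i\in A$, and radius $\varrho h_A$. Then
\begin{equation}\label{eq:G}
\overline G\subseteq\{|z-z_{A,k}|\le K^{-3}h_A\},\quad
\operatorname{length}(\partial G)\le2\pi K^{-4}h_A,\quad
\dist(\partial G,Z)\ge L^{-7}h_A .
\end{equation}
On $\overline G$ we have $|P|\le1$, $\im z\ge2h_A$ and $|z-b_A|\le2Kh_A$. Since $2K\le L^2$, it follows that $\partial G\subseteq E$.

\item \emph{Weights.} Define
\begin{equation*}
M_A=\min\{|m(z)|:\ z\in E,\ |z-b_A|\le(2K+\nu)h_A\},\qquad S_\nu=\mu_AM_A .
\end{equation*}
The minimum is taken over a compact set that contains $\partial G$ and avoids $Z$, so $M_A>0$. Having done this for every cluster, we put
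\begin{equation*}
H=32^N\sum_{A'}\sum_{|l|>L}|l|^{-22N^2}\mu_{A'}M_{A'}<\infty .
\end{equation*}
Because $2K+\nu\le3K$, condition \eqref{eq:damp} shows that for every high pole $z_{A',l}$
\begin{equation}\label{eq:small}
|m(z)|\le|l|^{-22N^2}M_{A'}\quad\text{if }|z-z_{A',l}|\le\tfrac12|l|h_{A'} .
\end{equation}
Our aim is to prove $H\le I$.

\item \emph{A test function.} The Hermite integral
\begin{equation*}
\Phi(\zeta)=\frac1{2\pi\ii}\int_{\partial G}\frac{m(z)-m(\zeta)}{z-\zeta}\,\frac{P(z)}{m(z)}\,dz
\end{equation*}
is holomorphic in $U$. At a low pole $\zeta$ it equals $P(\zeta)$ if $\zeta\in G$, and $0$ otherwise. For $\zeta\notin\overline G$ we have
\begin{equation*}
\Phi(\zeta)=-\frac{m(\zeta)}{2\pi\ii}\int_{\partial G}\frac{P(z)\,dz}{m(z)(z-\zeta)} .
\end{equation*}
By \eqref{eq:G}, therefore, $M_A|\Phi|\le|m|$ outside the disc $\Delta=\{|\zeta-z_{A,k}|<h_A/10\}$. Inside this disc, $M_A|\Phi|\le\max_{\partial\Delta}|m|$ by the classical maximum principle. Thus \eqref{eq:res} applies, and its right-hand side has modulus at most $I/M_A$.

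\item \emph{The high poles.} Let $z_{A',l}$ be high. If $D_{A',l}$ meets $\Delta$, then comparing imaginary parts gives $lh_{A'}\ge2h_A$, so that $\overline\Delta$ lies in the disc of \eqref{eq:small}. In either case $M_A|\Phi|\le|l|^{-22N^2}M_{A'}$ on $D_{A',l}$. By \eqref{eq:upper2}, the high poles together contribute at most $H/M_A$ to \eqref{eq:res}.

\item \emph{The low poles.} Only those in $G$ contribute. The poles of $A$ in $G$ are exactly the $z_{j,k}$, $j\in A$. Let $z_{j,l}\in G$ be a low pole with $j\in A'\ne A$. Lemma~\ref{le:lower}(i) gives $h_{A'}\le h_j<h_A$, so $A'=A_{\nu'}$ with $\nu'<\nu$.

By \eqref{eq:uv} and \eqref{eq:G} we have $|b_{A'}-b_A|\le h_A$. Hence the set that defines $M_{A'}$ lies in the set that defines $M_A$, and $M_A\le M_{A'}$. Moreover, $2h_A\le lh_j\le2Kh_A$ implies $h_A\le lh_{A'}\le2Kh_A$. By \eqref{eq:G}, Lemma~\ref{le:upper} applies to $A'$, $l$, $G$ and $\varphi=P$, with $d=L^{-9}$. The pair $(A',l)$ thus contributes at most
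\begin{equation*}
(4L^9)^N\mu_{A'}\le L^{10N}S_{\nu'}/M_A .
\end{equation*}
There are at most $NL\le L^{2N}$ such pairs.

\item \emph{Absorption.} We insert these bounds in \eqref{eq:res} and use Lemma~\ref{le:lower}(ii). With the empty maximum equal to zero, this gives
\begin{equation*}
S_\nu\le L^{14N}\Big(I+H+\max_{\nu'<\nu}S_{\nu'}\Big).
\end{equation*}
By induction, $S_\nu\le(2L^{14N})^\nu(I+H)\le L^{15N^2}(I+H)$. On the other hand, $2N\le L$ and $32\le L^3$, so
\begin{equation*}
H\le2N\,32^NL^{1-22N^2}\max_\nu S_\nu\le L^{-17N^2}\max_\nu S_\nu\le\tfrac12(I+H).
\end{equation*}
Hence $H\le I$.
\end{itemize}
Finally, let $z\in U$ with $|\im z|<1$, and put $\varphi(\zeta)=m(\zeta)/(\zeta-z)$. This function vanishes at the low poles. As in \eqref{eq:res}, with one additional residue at $z$,
\begin{equation*}
f(z)m(z)=\frac1{2\pi\ii}\int_{\partial U}f\varphi\,d\zeta-\sum_{z_{j,l}\text{ high}}\beta_j\varphi(z_{j,l}).
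\end{equation*}
The first term has modulus at most $I/\dist(z,\partial U)$. On the discs $D_{A',l}$ with $|l|>L$ we have $|\zeta-z|\ge1$. So the sum has modulus at most $H\le I$, by \eqref{eq:upper2} and \eqref{eq:small}.
\end{proof}

\section{Inverse inequalities}\label{sec:inverse}
It remains to construct damping functions for the two domains $U$.

\subsection{Networks on the whole space}
The following estimate has the form of the classical local estimate for functions of bandwidth $\Lambda$.

\begin{theorem}[Bernstein inequality]\label{th:bern}
For every $\gamma\ge2$ there is a constant $C_\gamma$ with the following property. Let $f$ be a network of width $N$ on $\R$, and let $\Lambda>0$ satisfy $\Lambda\ge\log(2N)\sum_j|w_j|$. Then
\begin{equation}\label{eq:local}
|f(x)|+\frac{|f'(x)|}{\Lambda}\le C_\gamma\int_\R\frac{\Lambda\,|f(x+t)|}{(1+\Lambda|t|)^\gamma}\,dt\qquad\text{for all }x\in\R .
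\end{equation}
In particular, \eqref{eq:bern} holds.
\end{theorem}
\begin{proof}
Neurons with $w_j=0$ can be absorbed in $\alpha_0$, and the claim is trivial for constants. It is invariant under translations and dilations. Since tanh is odd, we may therefore assume that $x=0$ and that $f$ has the form \eqref{eq:f} with $\min_jh_j=1$. Then $\Lambda\ge\frac\pi2\log2>1$. Let $U$ be the upper half-plane, let $L=C_0K^3$ with a large integer $C_0=C_0(\gamma)$, and put
\begin{equation*}
m(z)=\frac{e^{\ii z}B(z)}{(1-\ii\Lambda z)^\gamma},\qquad B(z)=\prod_{\zeta\in Z}\frac{z-\zeta}{z-\bar\zeta}.
\end{equation*}
\begin{itemize}
\item \emph{A lower bound for $B$ on $E$.} Let $z'\in E$ and $y=\im z'$. Each factor of $1/|B(z')|$ is at most $1+2y/|z'-\zeta|\le L^{10}$. At most $2Ny$ low poles have $\im\zeta\le2y$. For the others, the factor is at most $1+4y/\im\zeta$. Consequently
\begin{equation*}
-\log|B(z')|\le20Ny\log L+4Ny(1+\log L)\le28Ny\log L .
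\end{equation*}

\item \emph{$m$ is a damping function.} Let $j,k,z,z'$ be as in \eqref{eq:damp}. Then $\im z\ge kh_j/2$, $\im z'\le3Kh_j$ and $|z-z'|\le9kh_j/2$. So $|1-\ii\Lambda z'|\le10|1-\ii\Lambda z|$. Using $|B(z)|\le1$, we obtain
\begin{equation*}
\frac{|m(z)|}{|m(z')|}\le10^\gamma\exp\Big(-h_j\big(\tfrac k2-3K-84NK\log L\big)\Big).
\end{equation*}
For $k>L$ we have $k/\log k\ge k^{2/3}/3\ge C_0^{2/3}K^2/3$. If $C_0$ is large, the right-hand side is therefore at most $k^{-22N^2}$.

\item \emph{The estimate at the origin.} Let $r=1/(2\Lambda)<1/2$. All low poles have $|\zeta|\ge1$, and
\begin{equation*}
\sum_{\zeta\in Z}\frac1{|\zeta|}\le(1+\log L)\sum_j\frac1{h_j}\le C_\gamma\Lambda .
\end{equation*}
For $z\in U$ with $|z|=r$ this gives
\begin{equation*}
|B(z)|\ge\prod_{\zeta\in Z}\frac{1-r/|\zeta|}{1+r/|\zeta|}\ge e^{-3rC_\gamma\Lambda},
\end{equation*}
and so $|m(z)|\ge c_\gamma$. Theorem~\ref{th:max} and the symmetry $f(\bar z)=\overline{f(z)}$ show that $|\im z|\,|f(z)|\le C_\gamma I$ on the whole circle $|z|=r$.

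On this circle $|1-z^2/r^2|=2|\im z|/r$. Hence $g(z)=(1-z^2/r^2)f(z)$ is bounded there by $C_\gamma I/r$. The function $g$ is holomorphic for $|z|<1$, with $g(0)=f(0)$ and $g'(0)=f'(0)$. Cauchy's estimates give $|f(0)|+|f'(0)|/\Lambda\le C_\gamma\Lambda I$.
\end{itemize}
Since $|m(t)|=(1+\Lambda^2t^2)^{-\gamma/2}$ on $\R$, this is \eqref{eq:local}. Young's convolution inequality with $\gamma=2$ gives \eqref{eq:bern}.
\end{proof}

\begin{corollary}\label{co:space}
In the whole space case, every admissible network of width $N$ satisfies
\begin{equation*}
\norm{\omega f}_{H^1(\R^n)}\le C\,NW\log(2N)\,\norm{\omega f}_{L^2(\R^n)} .
\end{equation*}
\end{corollary}
\begin{proof}
Apply \eqref{eq:local} on each line parallel to a coordinate vector $\vec e_i$, with $\gamma=s+2$ and $\Lambda=2NW\log(2N)\ge1$. Since $\omega(\vx)\le(1+|t|)^s\omega(\vx+t\vec e_i)$, Young's inequality gives $\norm{\omega\partial_if}_{L^2}\le C\Lambda\norm{\omega f}_{L^2}$. Finally, $|\nabla\omega|\le s\omega$.
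\end{proof}

\subsection{Networks on the cube}
If $f$ is known only on an interval, we use the slit plane.

\begin{theorem}[Markov inequality]\label{th:markov}
Let $f$ be a network of width $N$ on $\R$ with $|w_j|\le1$ and $|\theta_j|\le W$. Put $J=[-\frac12,\frac12]$ and $D=N(N+W)\log^2(N+W)$. Then
\begin{equation*}
\max_{|z|=3/4}|f(z)|\le e^{CD}\norm f_{L^1(J)}\qquad\text{and}\qquad\norm{f'}_{L^2(J)}\le CD^2\norm f_{L^2(J)} .
\end{equation*}
\end{theorem}
\begin{proof}
We may assume that $f$ has the form \eqref{eq:f}, with $|b_j|\le Wh_j$. Let $U=\mathbb{C}\setminus J$, and let $\phi:U\to\{|\phi|>1\}$ be the conformal map with $\phi+1/\phi=4z$. Put
\begin{equation*}
L=\lceil40(3K+W)\rceil,\qquad\lambda=\lceil100NL\log L\rceil\le CD,\qquad m(z)=\phi(z)^{-\lambda}\prod_{\zeta\in Z}(1-z/\zeta).
\end{equation*}
This function has the required zeros and decay. Let $j,k,z,z'$ be as in \eqref{eq:damp}. Then $1\le|z'|\le(3K+W)h_j$, and so $T:=|z|/|z'|\ge20|k|/L>20$.

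For $\zeta\in Z$ put $d=|z'-\zeta|$. Since $z'\in E$, we have $|\im\zeta|\le\im z'+d\le2L^9d$. Therefore $|z'|\le d+(1+W)|\im\zeta|\le L^{10}d$, and
\begin{equation*}
\frac{|z-\zeta|}{|z'-\zeta|}\le1+2TL^{10}\le TL^{11}.
\end{equation*}
Also $3|z|\le|\phi(z)|\le5|z|$ for $|z|\ge1$, so that $|\phi(z)/\phi(z')|\ge\sqrt T$. Using $L\le T^{\log L}$, $|k|\le TL$ and $4N\le L$, we get
\begin{equation*}
\frac{|m(z)|}{|m(z')|}\le(TL^{11})^{2NL}\,T^{-\lambda/2}\le T^{-26NL\log L}\le|k|^{-22N^2}.
\end{equation*}
Thus $m$ is a damping function. We have $|m|\le2^{2NL}$ on $\partial U$ and $|m|\ge4^{-\lambda-2NL}$ on $|z|=3/4$. The first assertion now follows from Theorem~\ref{th:max}.

Let $P$ be the Taylor polynomial of $f$ at $0$ of degree $\lceil C_1D\rceil$. If the absolute constant $C_1$ is large, Cauchy's estimates give $|f-P|+|f'-P'|\le\norm f_{L^2(J)}$ on $J$. Markov's inequality $\norm{P'}_{L^2(J)}\le C(\deg P)^2\norm P_{L^2(J)}$, see \cite{HST}, yields the second assertion.
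\end{proof}

\begin{corollary}\label{co:cube}
In the cube case, every admissible network of width $N$ satisfies
\begin{equation*}
\norm f_{H^1((0,1)^n)}\le C\,WN^2(N+W)^2\log^4(N+W)\,\norm f_{L^2((0,1)^n)} .
\end{equation*}
\end{corollary}
\begin{proof}
Cut each axis-parallel unit segment in the cube into $\lceil W\rceil$ equal pieces, and rescale each piece to $J$. The rescaled weights are at most $1$ and the biases at most $(1+\sqrt n)W$ in modulus. Apply Theorem~\ref{th:markov}, add up the squared inequalities, and integrate over the remaining variables.
\end{proof}

\section{The degree of ill-posedness of coded equations}\label{sec:degree}

\subsection{The stability constant}
Let $\Lambda_N=NW\log(2N)$ in the whole space case, and let $\Lambda_N=WN^2(N+W)^2\log^4(N+W)$ in the cube case.

\begin{theorem}[Stability of coded equations]\label{th:main}
Let $\kappa_N$ be defined by \eqref{eq:kappa} and Definition~\ref{de:coder}.
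\begin{enumerate}
\item Suppose that $\norm{F\bx}_\bY^2\ge\int\psi(|\xi|)^2|\hat\bx(\xi)|^2d\xi$ for a positive, non-increasing function $\psi$. Then
\begin{equation*}
\kappa_N\le2/\psi(C\Lambda_N),
\end{equation*}
where $C$ depends only on $n$ and the window.
\item Let $F$ be smoothing of order $a$, or let $F$ be the Radon transform and $a=(n-1)/2$. Then, for all $N\ge N_0(a)$ and all $W\ge1$,
\begin{align*}
c\,(NW)^a&\le\kappa_N\le C\,(NW\log N)^a&&\text{in the whole space case},\\
c\,(N^2W)^a&\le\kappa_N\le C\,\Lambda_N^a&&\text{in the cube case}.
\end{align*}
\item In the cube case, $\kappa_N<\infty$ for every bounded injective operator $F$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} A difference $g=\bx_1-\bx_2$ of elements of $\M_N$ belongs to $\M_{2N}$. Corollaries~\ref{co:space} and~\ref{co:cube} and interpolation give
\begin{equation*}
\norm g_{H^{1/4}(\R^n)}\le C\Lambda_N^{1/4}\norm g_\bX .
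\end{equation*}
In the cube case we use here that extension by zero is bounded on $H^{1/4}$, see \cite[Chapter 3]{McL}. By Chebyshev's inequality,
\begin{equation*}
\int_{|\xi|\le C\Lambda_N}|\hat g|^2\,d\xi\ge\tfrac14\norm g_\bX^2 .
\end{equation*}
This proves (i). The choice $\psi(t)=c(1+t)^{-a}$, which by \eqref{eq:radon} also covers the Radon transform, gives the upper bounds in (ii).

By Corollary~\ref{co:cube} and Rellich's theorem, the normalized differences on the cube lie in a compact subset of the unit sphere of $\bX$. A bounded injective operator is bounded away from zero on this set, which proves (iii).

\emph{Lower bounds.} Let $r=\lceil a\rceil$, and let $d$ be the largest integer with $3(r+1)(d+1)\le N$. For $N\ge N_0(a)$ we have $d\ge2$ and $d\ge cN$. Let $Q$ be the Fej\'er polynomial of degree $d-1$, defined by $Q(\sin^2\vartheta)=\sin^2(d\vartheta)/(d\sin\vartheta)^2$, and put
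\begin{equation*}
P(u)=d^{2r}u^r(1-u)^rQ(u)^{r+1}.
\end{equation*}
On $[0,1]$ we have $0\le Q(u)\le\min\{1,(d^2u)^{-1}\}$, and $Q(u)\ge4/\pi^2$ if $d^2u\le1$. Therefore
\begin{equation}\label{eq:P}
0\le P(u)\le(1-u)\min\{1,(d^2u)^{-1}\},\qquad P(u)\ge c\ \text{ if }\ \tfrac14\le d^2u\le1 .
\end{equation}
Define a function $v$ on $\R$ and a length $\ell\le1$ by
\begin{align*}
v(t)&=P(\tanh^2(Wt)),&\ell&=2/(dW)&&\text{in the whole space case},\\
v(t)&=\mathbf 1_{[0,1]}(t)\,P(\tanh(Wt)/\tanh W),&\ell&=2/(d^2W)&&\text{in the cube case}.
\end{align*}
In both cases $v\in H^r(\R)$, and $v$ vanishes to order at least $r$ at $0$. Substituting $\tanh(Wt)$ as the variable of integration, we obtain from \eqref{eq:P} that $\norm v^2_{L^2(\R)}\le C\ell$ and $\norm v^2_{L^2(0,\ell)}\ge c\ell$. Integrating $r$ times from $0$ gives
\begin{equation*}
\norm v_{L^2(\R)}\le C\norm v_{L^2(0,\ell)}\le C\ell^r\norm{v^{(r)}}_{L^2(0,\ell)} .
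\end{equation*}
Let $g(\vx)=\omega(\vx)v^{(r)}(x_1)$. We integrate by parts, using $|\partial_1^i\omega|\le C\omega$ for $i\le r$ in the whole space case, and find
\begin{equation*}
\norm g_{H^{-r}}\le C\norm v_{L^2(\R)}\le C\ell^r\norm g_\bX .
\end{equation*}
By interpolation, $\norm g_{H^{-a}}\le C\ell^a\norm g_\bX$. So $\norm{Fg}_\bY\le C\ell^a\norm g_\bX$ if $F$ is smoothing of order $a$. The same holds for the Radon transform on the whole space. Indeed, $|\xi|^{1-n}$ is integrable over $|\xi|\le1$, and there $|\hat g(\xi)|\le C\int\omega|v(x_1)|\,d\vx\le C\norm v_{L^2(\R)}$.

It remains to approximate $g$ by coded images. On the support of $\omega$, the function $v^{(r)}(x_1)$ is almost everywhere a polynomial of degree at most $N$ in $\tanh(Wx_1)$. The derivative $\tanh^{(i)}$ is a polynomial of exact degree $i+1$ in tanh. Hence our polynomial is a linear combination of $1$ and of $\tanh^{(i)}(Wx_1)$, $0\le i<N$. As $\eta\to0$, these derivatives are uniform limits of difference quotients of the $N$ neurons $\tanh(Wx_1+j\eta)$, $0\le j<N$. Thus $g$ is a limit of elements of $\M_N$ in $L^1\cap L^2$. Since $0\in\M_N$, we conclude that $\kappa_N\ge c\ell^{-a}$.
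\end{proof}

\begin{remark}
For fixed $W$, Theorem~\ref{th:main} gives $\log\kappa_N/\log N\to a$ in the whole space case. On the cube, the singular values of a smoothing operator decay like $N^{-a/n}$, so the best linear space of dimension $N$ has a stability constant of order $N^{a/n}$. Networks are less stable than such spaces, because all neurons can be spent on one direction or near the boundary. The theorem shows that the loss is only polynomial: a mildly ill-posed problem stays mildly ill-posed under coding.
\end{remark}

\subsection{Regularization by the choice of the width}
On the line, the bound for $\kappa_N$ is precise enough to give the classical optimal rate up to a logarithm. No penalty is used, and it does not matter how the network is found.

\begin{corollary}\label{co:rate}
Consider the whole space case with $n=1$ and $W=1$, and let $F$ be smoothing of order $a$. Let $\bx^\dagger\in H^b(\R)$, $b>0$, have compact support, and let $\norm{\by^\delta-F\bx^\dagger}_\bY\le\delta$ with $0<\delta\le1/2$. Put $N=\lceil C_0\delta^{-1/(a+b)}\rceil$, with $C_0$ sufficiently large and independent of $\delta$. Then there is $\bx\in\M_N$ with $\norm{F\bx-\by^\delta}_\bY\le2\delta$, and every such $\bx$ satisfies
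\begin{equation*}
\norm{\bx-\bx^\dagger}_\bX\le C\,\delta^{b/(a+b)}\,|\log\delta|^a .
\end{equation*}
\end{corollary}
\begin{proof}
The substitution $\tanh t=\cos\vartheta$ turns $\bx^\dagger/\omega$ into an even periodic function $v\in H^b$ that vanishes near $0$ and $\pi$. Let $\chi$ be smooth, even, supported in $[-1,1]$ and equal to $1$ near $0$. Multiplying the $k$-th Fourier coefficient of $v$ by $\chi(k/N)$ gives a polynomial $v_N$ of degree at most $N$ in $\cos\vartheta=\tanh t$.

The error $v-v_N$ is $O(N^{-b})$ in $L^2$ and $O(N^{-a-b})$ in $H^{-a}$. Outside any fixed neighborhood of the support of $v$, it decays uniformly faster than every power of $N$. We split it with a smooth cutoff and transform back, using that Sobolev norms on compact sets are equivalent under diffeomorphisms. As in the previous proof, $\omega v_N$ lies in the closure of $\M_N$. So there is $\bx_N\in\M_N$ with
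\begin{equation*}
\norm{\bx_N-\bx^\dagger}_\bX\le CN^{-b},\qquad\norm{F\bx_N-F\bx^\dagger}_\bY\le CN^{-a-b}\le\delta .
\end{equation*}
Its residual is at most $2\delta$. Every $\bx\in\M_N$ with this property satisfies $\norm{\bx-\bx_N}_\bX\le4\kappa_N\delta$, and Theorem~\ref{th:main} completes the proof.
\end{proof}

\subsection{Local convergence of Gauss-Newton's method}
We return to the iteration of \cite{SHN}, now with noisy data:
\begin{equation}\label{eq:gn}
\vp^{k+1}=\vp^k-\big(F\Psi'(\vp^k)\big)^\dagger\big(F\Psi(\vp^k)-\by^\delta\big),
\end{equation}
where $\dagger$ denotes the Moore-Penrose inverse.

\begin{remark}
In \cite[Lemma 3.5]{SHN} this inverse is identified with $\Psi'(\vp)^\dagger F^{-1}$, which gives a radius of convergence independent of $F$. That operator is an outer inverse, but in general it is not the Moore-Penrose inverse. For \eqref{eq:gn} the radius can depend on $F$. Take $\Psi(t)=(t,t^2)$, $F(x_1,x_2)=(6\eta x_1-x_2,2\eta x_1)$ and $\by=0$. For every $\eta>0$ the operator $F$ is invertible, and $t=5\eta$ is a fixed point of \eqref{eq:gn} that is not a solution. The next result shows that, for network coders, the radius shrinks at most by the factor $\kappa_N$.
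\end{remark}

\begin{theorem}[Local convergence]\label{th:gn}
Let $\norm F_{\bX\to\bY}\le1$ and $\norm{\by^\delta-F\Psi(\vp^\dagger)}_\bY\le\delta$. Let the closed ball of radius $\rho$ around $\vp^\dagger$ lie in the interior of the admissible set. Suppose that on this ball $\Psi'$ is injective, satisfies $\norm{\Psi'(\vp)^\dagger}\le C_I$, and has Lipschitz constant $C_L$. Assume that
\begin{equation*}
\kappa_NC_IC_L\rho\le1\qquad\text{and}\qquad2\kappa_NC_I\delta\le\rho .
\end{equation*}
Then the iterates \eqref{eq:gn} stay in the ball if they start there. For $\delta=0$ they converge quadratically to $\vp^\dagger$. In general,
\begin{equation*}
\limsup_{k\to\infty}\norm{\Psi(\vp^k)-\Psi(\vp^\dagger)}_\bX\le\kappa_N\delta+(2\kappa_N+8)\,C_L(\kappa_NC_I\delta)^2 .
\end{equation*}
\end{theorem}
\begin{proof}
Passing to the limit in difference quotients shows that $\norm g_\bX\le\kappa_N\norm{Fg}_\bY$ for all $g$ in the range of $\Psi'(\vp)$. Hence $T=F\Psi'(\vp^k)$ is injective. Since $TT^\dagger$ is an orthogonal projection, $\norm{\Psi'(\vp^k)T^\dagger}\le\kappa_N$ and $\norm{T^\dagger}\le\kappa_NC_I$.

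Let $e_k=|\vp^k-\vp^\dagger|\le\rho$. Then $\vp^{k+1}-\vp^\dagger=T^\dagger\mathbf z$, where
\begin{equation*}
\mathbf z=\by^\delta-F\Psi(\vp^k)-T(\vp^\dagger-\vp^k),\qquad\norm{\mathbf z}_\bY\le\delta+\tfrac12C_Le_k^2 .
\end{equation*}
Therefore
\begin{equation*}
e_{k+1}\le\kappa_NC_I\big(\delta+\tfrac12C_Le_k^2\big)\le\kappa_NC_I\delta+\tfrac12e_k\le\rho .
\end{equation*}
This proves the first two claims and gives $\limsup e_k\le2\kappa_NC_I\delta$. The last claim follows from
\begin{equation*}
\norm{\Psi(\vp^{k+1})-\Psi(\vp^\dagger)}_\bX\le\kappa_N\norm{\mathbf z}_\bY+C_L(e_k+e_{k+1})e_{k+1}.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
The derivative $\Psi'(\vp)$ is injective if $\alpha_j\ne0$, $\bw_j\neq0$ and $(\bw_i,\theta_i)\ne\pm(\bw_j,\theta_j)$ for all neurons $i\ne j$, see \cite{Fuk96,BGMP}. The constants $C_I$ and $C_L$ depend on the network, and $C_I$ blows up near degenerate parameters. The forward operator enters only through $\kappa_N$, and the leading error term $\kappa_N\delta$ does not involve $C_I$.
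\end{remark}

\subsection*{Conclusion}
A shallow tanh or sigmoid coder makes a finitely smoothing inverse problem globally Lipschitz stable, with a constant that is polynomial in the width. On the whole space we have found the exact exponents of the width and of the weight bound. We do not know whether the logarithm in \eqref{eq:bern} is necessary. On the cube we have only shown that the exponent of $N$ lies between $2a$ and $4a$, and the proof needs bounded biases. Networks with more than one hidden layer are not covered.

\end{document}
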